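# AN EXPONENTIAL SEPARATION BETWEEN NON-MONOTONE AND MONOTONE METHODS FOR BLACK-BOX SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much non-monotonicity can save in set optimization with the lower set less relation, when a query reveals only the minimal elements of the objective. The objective on $\mathbb R^n$ is compact-valued, is bounded below, and has upper quadratic models with slope $G$ and curvature $L$. We seek a point that cannot be improved by $\varepsilon\delta$ within distance $\delta$, and whose value is worse than the initial value by at most $\eta\ge0$. If the initial value has at most $\omega$ minimal elements, a derivative-free random search finds such a point with $e^{O(E)}$ queries, up to a polynomial factor, where
$$E=\frac{nL\delta}{\varepsilon}+\frac{G^2\delta\log\omega}{\varepsilon(\eta+\varepsilon\delta)}.$$
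In an explicit parameter range, with $\varepsilon/G$ small and $n,\omega$ large, every randomized algorithm needs $e^{\Omega(E)}$ queries, even for finitely many strongly convex quadratics with values in $\mathbb R^2$. In this range, monotone methods need $\omega^{\Omega(G^2/\varepsilon^2)}$ queries however small $\delta$ is, whereas every $\eta>0$ gives a polynomial bound for a suitable $\delta$.

**Keywords.** Gerstewitz functional; Lower set less ordering; Non-monotone method; Oracle complexity; Weakly minimal point.

**2020 MSC.** 90C29, 90C56, 90C60, 49J53.

## 1. Introduction

In set-valued optimization, each decision $z\in\mathbb R^n$ produces a set $\mathscr F(z)\subseteq\mathbb R^m$. The set approach compares two decisions through a preorder on these sets, induced by a cone $K$; see [18]. We use the lower set less relation $\preceq^l$.

Jahn [17] and Köbis and Köbis [19] proposed derivative-free descent methods for such problems. Bouza et al. [4] introduced steepest descent for maps given by finitely many smooth functions. Newton [11], quasi-Newton [12], and proximal gradient [25] methods followed. These methods are *monotone*: they maintain $\mathscr F(z_{k+1})\preceq^l\mathscr F(z_k)$.

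Recently, Anshika, Kishor, Ghosh, and Wen [1] dropped this requirement by adapting non-monotone line searches such as those of [15, 26], and they reported better numerical performance. Their work raises the question of whether non-monotonicity gives a provable advantage, and how much of it is needed.

To our knowledge, the existing theory does not answer this question. The complexity results for scalar and multiobjective non-monotone methods in [7, 13, 24], and for multiobjective direct search in [6], are upper bounds. The exponential lower bound of Kornowski and Shamir [20] for Lipschitz functions applies to monotone and non-monotone methods alike. Doerr and Lengler [8] proved exponential losses from elitist selection, but for discrete problems and algorithms with restricted memory. For one smooth vector function, monotone steepest descent already has complexity $O(\varepsilon^{-2})$ [10].

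We answer the question in the black-box model, where a query does not reveal dominated elements. The contributions are the following.

- We give a non-monotone method that uses only the unlabelled minimal elements of $\mathscr F(z)$. Under Assumption 1.1, which allows infinite values $\mathscr F(z)$, it has polynomial query complexity for every positive tolerance and a suitable radius (Theorem 5.1 and Corollary 5.1).
- In the high-dimensional range (5.2), the exponent in its cost is optimal up to a constant factor. This remains true for algorithms that know all active functions in closed form (Theorem 5.2).
- For algorithms that see only values, the separation already occurs with $O(n)$ strongly convex quadratics and the stationarity notion of [1] (Theorem 6.1 and Example 6.1).

Several tools are borrowed. The method combines a set scalarization [16], exponential smoothing [22], and Gaussian random search [21, 23]. Exploratory steps were used to reach directional stationarity of scalar functions in [3, 14]. Finite subsets of the values also underlie the vectorization scheme of [9]. Hiding random directions behind a ball is a standard device in oracle lower bounds for convex bodies; see [5].

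The problem under study is
$$\preceq^l\text{–}\min_{z\in\mathbb R^n}\ \mathscr F(z).\tag{SOP}$$
Fix $e\in\operatorname{int}(K)$, an initial point $z_0$, and a *tolerance* $\eta\ge0$, and put
$$\mathscr L_\eta:=\{z\in\mathbb R^n:\mathscr F(z)\preceq^l\mathscr F(z_0)+\eta e\}.$$
Every monotone method stays in $\mathscr L_0$. The following assumption uses the notation of Section 2.

**Assumption 1.1.** The values of $\mathscr F$ are non-empty and compact. There are constants $G,L,\Delta>0$ and an integer $\omega\ge2$ with the following properties.

(a) For every $z\in\mathscr L_\eta$ and $y\in\mathscr F(z)$, there is $A\in\mathbb R^{m\times n}$ with $\|A\|_e\le G$ such that
$$y+Au+\tfrac L2\|u\|^2e\in\mathscr F(z+u)+K\quad\text{for all }u\in\mathbb R^n.$$

(b) No $z$ satisfies $\mathscr F(z)\prec^l\mathscr F(z_0)-\Delta e$.

(c) Some set $R=\{r_1,\dots,r_\omega\}\subseteq\operatorname{Min}(\mathscr F(z_0),K)$, with repetitions allowed, satisfies $R\preceq^l\mathscr F(z_0)+\frac\eta2e$.

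Section 2 fixes the notation and the oracles. Section 3 introduces the approximate optimality condition and a merit function. Section 4 presents the method, and Section 5 proves the upper and lower bounds. Section 6 treats maps with few functions, and Section 7 concludes.

## 2. Notations and Definitions

We write $[k]:=\{1,\dots,k\}$, and $\|\cdot\|$ denotes the Euclidean norm. The cone $K\subseteq\mathbb R^m$ is closed, convex, pointed, and solid, with dual cone $K^*$. We write $y\preceq y'$ if $y'-y\in K$.

**Definition 2.1.** [18] For non-empty $Y,Y'\subseteq\mathbb R^m$, let
$$Y\preceq^lY'\iff Y'\subseteq Y+K,\qquad Y\prec^lY'\iff Y'\subseteq Y+\operatorname{int}(K).$$
The set of minimal elements of $Y$ is $\operatorname{Min}(Y,K):=\{y\in Y:(y-K)\cap Y=\{y\}\}$.

Every compact $Y$ has the domination property $Y+K=\operatorname{Min}(Y,K)+K$; see [4, Proposition 2.2]. Hence (SOP) depends only on the minimal elements of the values of $\mathscr F$.

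The set $\Lambda:=\{w\in K^*:w^\top e=1\}$ is compact and convex, and it spans $\mathbb R^m$. The Gerstewitz functional is
$$\Omega_e(y):=\min\{t:te\in y+K\}=\max_{w\in\Lambda}w^\top y.$$
We use the matrix norm $\|A\|_e:=\max_{w\in\Lambda}\|A^\top w\|$.

**Remark 2.1.** Suppose that $\mathscr F(z)=\{f^i(z):i\in I\}$, where $I$ is any index set. If the Jacobians $Df^i$ are $L$-Lipschitz in $\|\cdot\|_e$ and bounded by $G$ on $\mathscr L_\eta$, then Assumption 1.1(a) holds. Indeed, the descent lemma for the functions $w^\top f^i$, $w\in\Lambda$, gives
$$f^i(z+u)\preceq f^i(z)+Df^i(z)u+\tfrac L2\|u\|^2e.\tag{2.1}$$

Assumption 1.1(c) holds with $R=\operatorname{Min}(\mathscr F(z_0),K)$ if this set is finite. If $\eta>0$, it always holds for some $\omega$. To see this, let $K$ contain the ball of radius $\varrho$ about $e$, and take a $(\varrho\eta/2)$-net of the minimal elements. This gives $\log\omega=O\big(m\log(2+\operatorname{diam}\mathscr F(z_0)/(\varrho\eta))\big)$.

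**Definition 2.2.** At a query point $z$, the *value oracle* returns the set $\operatorname{Min}(\mathscr F(z),K)$. For a map $\mathscr F=\{f^1,\dots,f^p\}$, the *active oracle* also returns every index $i$ with $f^i(z)\in\operatorname{Min}(\mathscr F(z),K)$, together with the entire function $f^i$.

An algorithm may be randomized, may query arbitrary points, and knows the constants in Assumption 1.1. Only queries are counted.

One iteration of each method in [1, 4, 11, 12] can be carried out with one query to the active oracle. The methods in [1, 12] do maintain data for inactive functions. They use these data only when the function is active, and at that time the data can be recomputed.

## 3. Optimality Conditions

### 3.1. Approximate weakly minimal solutions of (SOP)

**Definition 3.1.** Let $\delta,\varepsilon>0$. A point $z$ is *$(\delta,\varepsilon)$-minimal* if no $z'$ with $\|z'-z\|\le\delta$ satisfies $\mathscr F(z')\preceq^l\mathscr F(z)-\varepsilon\delta e$.

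Since $\mathscr F(z)$ is compact, $z$ is $(\delta,\varepsilon)$-minimal for all $\varepsilon>0$ if and only if no $z'$ in this ball satisfies $\mathscr F(z')\prec^l\mathscr F(z)$. The latter is weak minimality on the ball. Our task is to
$$\text{find a }(\delta,\varepsilon)\text{-minimal point in }\mathscr L_\eta.\tag{P}$$

For a smooth map $\mathscr F=\{f^1,\dots,f^p\}$, let $P_z$ be the partition set of [4]. Its elements $a=(a_j)_j$ choose, for each minimal element of $\mathscr F(z)$, one index that attains it. Put
$$s(z):=-\min_{a\in P_z}\ \min_{\|u\|\le1}\ \max_j\ \Omega_e\big(Df^{a_j}(z)u\big)\ge0.$$
Then $z$ is stationary in the sense of [1, Definition 3.4] if and only if $s(z)=0$.

**Lemma 3.1.** *Let $\mathscr F=\{f^1,\dots,f^p\}$ satisfy (2.1). If $z$ is $(\delta,\varepsilon)$-minimal, then $s(z)<\varepsilon+L\delta/2$.*

*Proof.* Let $(a,u)$ attain the minimum that defines $s(z)$. By (2.1),
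$$f^{a_j}(z+\delta u)\preceq f^{a_j}(z)-\big(s(z)-L\delta/2\big)\delta e\quad\text{for all }j.$$
The domination property gives $\mathscr F(z+\delta u)\preceq^l\mathscr F(z)-(s(z)-L\delta/2)\delta e$, and the claim follows. □

### 3.2. A merit function for (SOP)

Fix a convex $C^2$ function $\chi:\mathbb R^m\to\mathbb R$ and constants $c_0\ge1$ and $\kappa\ge0$ such that, for all $y$ and $A$,
$$\nabla\chi(y)\in\Lambda,\qquad\Omega_e(y)\le\chi(y)\le\Omega_e(y)+c_0,\qquad\operatorname{tr}\big(A^\top\nabla^2\chi(y)A\big)\le\kappa\|A\|_e^2.\tag{3.1}$$

For $K=\mathbb R^m_+$ and $e=(1,\dots,1)^\top$, one can take $\chi(y)=\log\sum_l\exp(y_l)$, $c_0=1+\log m$, and $\kappa=1$.

For a general cone, convolve $\Omega_e$ with an even, smooth, compactly supported probability density. The first property holds because $\partial\Omega_e\subseteq\Lambda$. The second follows from Jensen's inequality and subadditivity. The third holds because the Hessian is bounded and $\Lambda$ contains a basis of $\mathbb R^m$. The constants depend only on $(K,e)$.

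The first property in (3.1) implies that $\chi$ is $\preceq$-monotone and that $\chi(y+te)=\chi(y)+t$. Put
$$\gamma:=\varepsilon\delta,\qquad\ell:=c_0+\log\omega,\qquad\tau:=\frac{\eta+\gamma}{2\ell},$$
and define
$$\varphi(z):=\tau\log\sum_{j=1}^\omega\exp\Big(\min_{y\in\mathscr F(z)}\chi\Big(\frac{y-r_j}{\tau}\Big)\Big).\tag{3.2}$$
By monotonicity and the domination property, one query to the value oracle determines $\varphi(z)$.

**Lemma 3.2.** *Under Assumption 1.1, the following statements hold.*

(i) *If $\mathscr F(z')\preceq^l\mathscr F(z)-te$, then $\varphi(z')\le\varphi(z)-t$.*

(ii) *$\varphi(z_0)\le(\eta+\gamma)/2$, and $\varphi(z)\ge-\Delta-\eta/2$ for all $z$.*

(iii) *If $\varphi(z)\le\eta/2$, then $z\in\mathscr L_\eta$.*

*Proof.* Under the hypothesis of (i), each minimum in (3.2) decreases by at least $t/\tau$. This proves (i).

Let $\Theta(z):=\max_j\min_{y\in\mathscr F(z)}\Omega_e(y-r_j)$. By (3.1), we have $\Theta\le\varphi\le\Theta+\tau\ell$. Since $\Theta(z_0)\le0$, the first bound in (ii) follows.

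Next, $\Theta(z)\le t$ is equivalent to $\mathscr F(z)\preceq^lR+te$. Hence Assumption 1.1(c) gives
$$\mathscr F(z)\preceq^lR+\varphi(z)e\preceq^l\mathscr F(z_0)+\big(\varphi(z)+\eta/2\big)e.$$
This proves (iii). Together with Assumption 1.1(b), it also proves the second bound in (ii). □

## 4. A Non-monotone Method

The method accepts a trial point when it lowers $\varphi$ sufficiently. An accepted step may make some elements of $\mathscr F$ worse. A larger tolerance permits more smoothing in (3.2), and hence a wider sampling distribution.

**Algorithm 1** Non-monotone random search for (SOP)

Step 1 **Initial data.** Provide $z_0,\eta,\delta,\varepsilon$, the constants of Assumption 1.1, and a failure probability $\beta\in(0,1)$.

Step 2 **Initialization.** Query $z_0$, choose $R$, and set $k=0$. Put
$$\bar L:=nL+\frac{(1+\kappa)G^2}{\tau},\qquad\sigma^2:=\frac{\gamma}{4\bar L},$$
$$J:=2+\frac{2(\Delta+\eta)}{\gamma},\qquad S:=\Big\lceil16\exp(\delta^2/\sigma^2)\log\frac J\beta\Big\rceil.$$

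Step 3 **Trial points.** Draw up to $S$ independent points $x\sim N(z_k,\sigma^2I)$, and stop drawing as soon as
$$\varphi(x)\le\varphi(z_k)-\gamma/2.\tag{4.1}$$

Step 4 **Stopping criterion.** If no trial point satisfies (4.1), return $z_k$.

Step 5 **Update the iterate.** Set $z_{k+1}:=x$ and $k\leftarrow k+1$, and go to Step 3.

**Lemma 4.1.** *Under Assumption 1.1, Algorithm 1 generates at most $J$ iterates, and all of them lie in $\mathscr L_\eta$.*

*Proof.* By (4.1) and Lemma 3.2(ii),
$$-\Delta-\eta/2\le\varphi(z_k)\le(\eta+\gamma)/2-k\gamma/2.$$
Thus $k+1\le J$. For $k\ge1$, we have $\varphi(z_k)\le\eta/2$, so Lemma 3.2(iii) applies. Clearly $z_0\in\mathscr L_\eta$. □

The next lemma is the main estimate. Its upper model is built at an unknown improving point, so the algorithm never has to identify the functions responsible for the improvement.

**Lemma 4.2.** *Under Assumption 1.1, if $z_k$ is not $(\delta,\varepsilon)$-minimal, then each trial point satisfies (4.1) with probability at least $\frac1{16}\exp(-\delta^2/\sigma^2)$.*

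*Proof.* By Lemma 3.2(i), there is $z^*$ with $\|z^*-z_k\|\le\delta$ and $\varphi(z^*)\le\varphi(z_k)-\gamma\le\eta/2$. In particular, $z^*\in\mathscr L_\eta$.

For each $j$, let $y_j\in\mathscr F(z^*)$ attain the $j$-th minimum in (3.2), and let $A_j$ be given by Assumption 1.1(a). Define
$$\chi_j(u):=\chi\Big(\frac{y_j+A_ju-r_j}{\tau}\Big),\qquad\psi(u):=\tau\log\sum_j\exp\chi_j(u).$$
The function $\psi$ is convex and $\psi(0)=\varphi(z^*)$. The monotonicity and translation properties of $\chi$ give
$$\varphi(z^*+u)\le\psi(u)+\tfrac L2\|u\|^2=\varphi(z^*)+\nabla\psi(0)^\top u+Q(u).\tag{4.2}$$
The equality defines $Q$, and $Q\ge0$ by convexity.

Let $\pi_j:=\exp\chi_j/\sum_i\exp\chi_i$. By (3.1),
$$\operatorname{tr}\nabla^2\psi\le\tau\sum_j\pi_j\big(\operatorname{tr}\nabla^2\chi_j+\|\nabla\chi_j\|^2\big)\le\frac{(1+\kappa)G^2}{\tau}.$$
Let $\xi\sim N(0,I)$. Gaussian integration by parts yields
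$$\frac{d}{dt}\mathbb E\,\psi(t\xi)=t\,\mathbb E\operatorname{tr}\nabla^2\psi(t\xi).$$
Integrating over $[0,\sigma]$, we obtain $\mathbb E\,Q(\sigma\xi)\le\sigma^2\bar L/2=\gamma/8$.

By Markov's inequality, $Q(\sigma\xi)>\gamma/2$ has probability at most $1/4$. By symmetry, $\nabla\psi(0)^\top\xi\le0$ has probability at least $1/2$. Let $X$ be the set of points that satisfy (4.1), and put $\mathbb P^*:=N(z^*,\sigma^2I)$. Then (4.2) shows that $\mathbb P^*(X)\ge1/4$.

Finally, put $\mathbb P_k:=N(z_k,\sigma^2I)$. The Cauchy–Schwarz inequality gives
$$\frac1{16}\le\mathbb P^*(X)^2\le\mathbb P_k(X)\int\Big(\frac{d\mathbb P^*}{d\mathbb P_k}\Big)^2d\mathbb P_k=\mathbb P_k(X)\exp\Big(\frac{\|z^*-z_k\|^2}{\sigma^2}\Big).$$
Since $\|z^*-z_k\|\le\delta$, the claim follows. □

## 5. Complexity Analysis

Throughout this section,
$$E_1:=\frac{nL\delta}{\varepsilon},\qquad E_2:=\frac{G^2\delta\log\omega}{\varepsilon(\eta+\varepsilon\delta)},\qquad E:=E_1+E_2.$$

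### 5.1. Complexity analysis of Algorithm 1

**Theorem 5.1.** *Let Assumption 1.1 hold. Then Algorithm 1 stays in $\mathscr L_\eta$ and solves* (P) *with probability at least $1-\beta$. It makes at most*
$$1+J\big\lceil16\exp(CE)\log(J/\beta)\big\rceil$$
*queries to the value oracle, where $J=2+2(\Delta+\eta)/(\varepsilon\delta)$ and $C$ depends only on $(K,e)$.*

*Proof.* Suppose that $z_k$ is not $(\delta,\varepsilon)$-minimal. By Lemma 4.2 and the choice of $S$, the conditional probability of stopping at $z_k$ is at most $\beta/J$. Lemma 4.1 and a union bound give the success probability.

There are at most $1+JS$ queries, and
$$\frac{\delta^2}{\sigma^2}=\frac{4nL\delta}{\varepsilon}+\frac{8(1+\kappa)\ell G^2\delta}{\varepsilon(\eta+\varepsilon\delta)}.\tag{5.1}$$
Since $\ell\le(1+c_0/\log2)\log\omega$, the right-hand side is at most $CE$. □

**Corollary 5.1.** *Let Assumption 1.1 hold with $\eta>0$, and take $\delta=\varepsilon/(nL+\ell G^2/\eta)$. Then Algorithm 1 solves* (P) *with probability at least $1-\beta$ using $O(J\log(J/\beta))$ queries, where*
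$$J=2+\frac{2(\Delta+\eta)}{\varepsilon^2}\Big(nL+\frac{\ell G^2}{\eta}\Big).$$
*The implied constant depends only on $(K,e)$. In the setting of Lemma 3.1, a successful output satisfies $s(z)<3\varepsilon/2$.*

*Proof.* By (5.1), $\delta^2/\sigma^2\le8(1+\kappa)$. Moreover, $L\delta\le\varepsilon$, so Lemma 3.1 gives the last claim. □

The term $nL\Delta/\varepsilon^2$ is the familiar order for random search on one smooth scalar function [23].

### 5.2. Lower bounds for all algorithms

From now on, $m=2$, $K=\mathbb R^2_+$, $e=(1,1)^\top$, and $z_0=0$. We first turn several scalar functions into one set-valued map.

Let $0<\mu\le L$. For $j=0,\dots,N$, let $\mathcal Q_j$ be a finite family of quadratics with Hessian $\mu I$. Put $g_j:=\min_{q\in\mathcal Q_j}q$ and $g:=\max_jg_j$, and suppose that $g_j(0)=0$ for all $j$. For $W>\eta-\min_j\inf g_j$, define
$$\mathscr F(z):=\big\{(jW,-jW)^\top+q(z)e:\ 0\le j\le N,\ q\in\mathcal Q_j\big\}.$$
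We call $\mathscr F$ the map *associated with* $g_0,\dots,g_N$.

**Lemma 5.1.** *The associated map has the following properties.*

(i) *The set $\operatorname{Min}(\mathscr F(z),K)$ has at most $N+1$ elements and is determined by $g_0(z),\dots,g_N(z)$. The function built from $q\in\mathcal Q_j$ is inactive at $z$ if $q(z)>g_j(z)$.*

(ii) *For $t\le\eta$, we have $\mathscr F(z)\preceq^l\mathscr F(0)+te$ if and only if $g(z)\le t$.*

(iii) *If $g_j(z')\le g_j(z)-t$ for all $j$, then $\mathscr F(z')\preceq^l\mathscr F(z)-te$.*

*In particular, Assumption 1.1 holds if $N+1\le\omega$, $g\ge-\Delta$, and all the quadratics have gradient norm at most $G$ on $\{g\le\eta\}$.*

*Proof.* We have
$$\mathscr F(z)+K=\bigcup_j\big((jW,-jW)^\top+g_j(z)e+K\big),$$
which gives (i) and (iii).

The relation in (ii) says that, for every $j$, some $j'$ satisfies $g_{j'}(z)+|j-j'|W\le t$. The choice of $W$ forces $j'=j$.

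The last statement follows from (i), (ii), and Remark 2.1. □

**Lemma 5.2.** *Let $B,b\ge1$ be integers, $d:=Bb$, and $\lambda:=B^{-1/2}$. Split $\mathbb R^d$ into $B$ blocks of $b$ coordinates. There are $N\le B3^b$ unit vectors $h_1,\dots,h_N$, each supported in one block, such that*
$$h(x):=\max_jh_j^\top x\ge\tfrac\lambda2\|x\|\quad\text{for all }x\in\mathbb R^d.$$

*Proof.* In each block, take a maximal set of unit vectors with pairwise distances greater than $1$. A comparison of volumes shows that it has at most $3^b$ elements. By maximality, every unit vector in the block has inner product at least $1/2$ with one of them. Finally, some block of $x$ has norm at least $\lambda\|x\|$. □

We next construct a random convex function with many concealed affine pieces. At any prescribed point, they are very unlikely to be active. If the point has small norm, one of them is nevertheless likely to raise the function substantially within distance $\delta$.

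Let $d\ge6$, $\bar\rho:=1/192$, and $0<\alpha\le\bar\rho$. Taking a sufficiently fine finite subset of the sphere of radius $\bar\rho+2\alpha$, we obtain a maximum $\Gamma_0$ of finitely many linear functions with
$$(\bar\rho+\alpha)\|x\|\le\Gamma_0(x)\le(\bar\rho+2\alpha)\|x\|.$$

Let $\Pi(t)$ be the probability that the first coordinate of a uniform unit vector in $\mathbb R^d$ is at least $t$. Put $M:=\lceil3/\Pi(\bar\rho)\rceil$. Draw independent uniform unit vectors $\theta_1,\dots,\theta_M$, and set
$$\Gamma(x):=\max\Big\{\Gamma_0(x),\ \max_{i\in[M]}\theta_i^\top x-\frac\delta{10}\Big\}.$$
All affine pieces of $\Gamma$ have slope at most $1$, and $0\le\Gamma(x)\le\|x\|$. We call the pieces involving the $\theta_i$ *hidden*.

For $x\in\mathbb R^d$, let $\hat x:=x/\|x\|$, with $\hat x$ a fixed unit vector if $x=0$. Put $\rho(x):=\max_i\theta_i^\top\hat x$.

**Lemma 5.3.** *Fix $x\in\mathbb R^d$.*

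(i) *$\mathbb P(\rho(x)>\bar\rho+\alpha)\le4\exp(-\alpha\bar\rho d/2)$ and $\mathbb P(\rho(x)<\bar\rho)\le0.05$.*

(ii) *If $\rho(x)\le\bar\rho+\alpha$, then every hidden piece is strictly smaller than $\Gamma_0$ at $x$.*

(iii) *There is a random vector $v$, uniform on the unit sphere of $\hat x^\perp$, with the following property. If $\bar\rho\le\rho(x)\le\bar\rho+\alpha$ and $\alpha\|x\|\le\delta/20$, then*
$$\Gamma(x+\tfrac\delta2v)\ge\Gamma(x)+\tfrac\delta4.$$

*Proof.* (i) The density of $\theta_i^\top\hat x$ is proportional to $(1-t^2)^{(d-3)/2}$. On $[\bar\rho,1)$, its logarithmic derivative is at most $-(d-3)\bar\rho\le-\bar\rho d/2$. Hence
$$\Pi(\bar\rho+\alpha)\le\exp(-\alpha\bar\rho d/2)\,\Pi(\bar\rho).$$
Since $M\Pi(\bar\rho)\le4$, a union bound gives the first estimate. The second follows from $(1-\Pi(\bar\rho))^M\le\exp(-3)$.

(ii) We have $\theta_i^\top x\le(\bar\rho+\alpha)\|x\|\le\Gamma_0(x)$ for every $i$.

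(iii) Write $\theta_i=\rho_i\hat x+(1-\rho_i^2)^{1/2}v_i$. The vectors $v_i$ are uniform on the unit sphere of $\hat x^\perp$ and independent of $\rho_1,\dots,\rho_M$. Let $v:=v_i$ for the first index $i$ that maximizes $\rho_i$. Then $v$ is uniform as well.

Under the stated conditions, $(1-\rho_i^2)^{1/2}\ge0.9$ and $\Gamma(x)=\Gamma_0(x)$. Therefore
$$\Gamma(x+\tfrac\delta2v)-\Gamma(x)\ge\bar\rho\|x\|+0.45\delta-0.1\delta-(\bar\rho+2\alpha)\|x\|\ge\delta/4.\qquad\square$$

We can now show that the exponent in Theorem 5.1 is optimal.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $K=\mathbb R^2_+$ and $e=(1,1)^\top$, and suppose that*
$$\begin{gathered}\varepsilon\le\frac G{150},\qquad\delta\le\frac\varepsilon L,\qquad0\le\eta\le\frac{G^2}L,\qquad\Delta\ge2000\Big(\eta+\frac{\varepsilon^2}L\Big),\\ \omega\ge\Big(\frac G\varepsilon\Big)^4,\qquad n\ge\Big(\frac G\varepsilon\Big)^2\log\omega.\end{gathered}\tag{5.2}$$
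*Consider the maps that satisfy Assumption 1.1 and consist of finitely many functions with strongly convex quadratic components. If an algorithm solves* (P) *on each of them with probability at least $1/2$, using at most $T$ queries to the active oracle, then*
$$T+1\ge\tfrac1{10}\exp(cE).$$

*Proof.* We use two random maps, one for $E_2$ and one for $E_1$. In both, $\Gamma$ enters only through $g_0$, with a negative coefficient, so $g_0$ is a minimum of finitely many quadratics. All the quadratics are bounded below uniformly in the $\theta_i$, so $W$ can be chosen independently of them.

*Step 1: reduction to fixed queries.* Fix the random choices of the algorithm. Run it on the reference map obtained by replacing every $\theta_i$ by $0$, in which hidden pieces are never active. This gives at most $T$ query points and an output $z$, none of which depends on the $\theta_i$.

Consider the event that $\rho\le\bar\rho+\alpha$ at the arguments of $\Gamma$ corresponding to all these points, and that $\rho\ge\bar\rho$ at the argument corresponding to $z$. By Lemma 5.3(i), it fails with probability at most
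$$0.05+4(T+1)\exp(-\alpha\bar\rho d/2).$$
On this event, Lemmas 5.3(ii) and 5.1(i) show that the random map gives the same oracle answers as the reference map. Its output is therefore the same point $z$.

We show below that, on this event, $z$ does not solve (P), apart from a further event of probability at most $0.03$. Averaging over the random choices of the algorithm then gives $1/2\le0.08+4(T+1)\exp(-\alpha\bar\rho d/2)$. Hence
$$T+1\ge\tfrac1{10}\exp(\alpha\bar\rho d/2).\tag{5.3}$$

*Step 2: the map for $E_2$.* Multiplying $\mathscr F,G,L,\Delta,\eta,\varepsilon$ by a common positive factor changes neither the problem nor (5.2) nor $E_2$. We may therefore assume that $G=3$. Put
$$B:=\lfloor1/(4\varepsilon^2)\rfloor,\qquad b:=\lfloor\log_9(\omega-1)\rfloor,$$
and take $d,\lambda,h_1,\dots,h_N$ from Lemma 5.2. By (5.2),
$$2\varepsilon\le\lambda\le3\varepsilon\le\tfrac1{16},\qquad B\le3^b,\qquad N\le9^b\le\omega-1,\qquad b\ge\tfrac13\log\omega\ge2,\qquad d+1\le n.$$
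Set
$$\bar\eta:=\eta+\lambda\delta,\qquad\mu:=\min\Big\{L,\frac{\lambda^2}{18\bar\eta}\Big\},\qquad\alpha:=\frac{\bar\rho\lambda\delta}{\bar\eta}.$$

Write $z=(t,x,x')\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-d-1}$. We use the map associated with
$$g_0(z):=t-16\lambda\Gamma(x)+\tfrac\mu2\|z\|^2,\qquad g_j(z):=h_j^\top x-t+\tfrac\mu2\|z\|^2\quad(j\in[N]).$$
Averaging $g_0$ and $\max_{j\ge1}g_j$, we get
$$g(z)\ge\tfrac\mu2\|z\|^2-8\lambda\|z\|\ge-\frac{32\lambda^2}{\mu}=-\max\Big\{\frac{32\lambda^2}{L},\,576\bar\eta\Big\}\ge-\Delta.$$
If $g(z)\le\eta$, the first inequality gives
$$\mu\|z\|\le8\lambda+(64\lambda^2+2\mu\eta)^{1/2}\le17\lambda.$$
At such points, all gradients have norm at most $\sqrt2+17\lambda\le3$. Thus Assumption 1.1 holds for every realization and for the reference map.

*Step 3: the output can be improved.* Let $z=(t,x,x')$ be the output from Step 1, and let $v$ be given by Lemma 5.3(iii).

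A uniform unit vector in a space of dimension $d'$ has inner product greater than $a>0$ with a fixed vector of norm at most $1$ with probability at most $\exp(-d'a^2/2)$; see [2, Lemma 2.2]. Consequently,
$$\mathbb P\big(h(v)>3\lambda\big)\le9^b\exp\big(-9(d-1)/(2B)\big)\le9^b\exp(-4b)\le0.03.$$

Assume that $h(v)\le3\lambda$ and that the event of Step 1 occurs. If $z\notin\mathscr L_\eta$, then $z$ does not solve (P). Otherwise $g(z)\le\eta$. Since $\Gamma(x)=\Gamma_0(x)\le3\bar\rho\|x\|$, we obtain
$$\tfrac\lambda2\|x\|-\eta\le t\le\tfrac\lambda4\|x\|+\eta.$$
It follows that $\|x\|\le8\eta/\lambda$ and $|t|\le3\eta$. In particular, $\|(t,x)\|\le9\eta/\lambda$ and $\alpha\|x\|\le\delta/24$.

Take $u:=(\frac52\lambda\delta,\frac\delta2v,0)$, so that $\|u\|\le\delta$. From $z$ to $z+u$, the common quadratic term increases by at most
$$\mu\delta\Big(\frac{9\eta}\lambda+\frac\delta2\Big)\le\frac{9\mu\delta\bar\eta}{\lambda}\le\frac{\lambda\delta}2.$$
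For $j\ge1$, the remaining part of $g_j$ changes by at most $\frac32\lambda\delta-\frac52\lambda\delta=-\lambda\delta$. By Lemma 5.3(iii), the remaining part of $g_0$ changes by at most $\frac52\lambda\delta-4\lambda\delta\le-\lambda\delta$.

Thus every $g_j$ decreases by at least $\lambda\delta/2\ge\varepsilon\delta$. By Lemma 5.1(iii), $z$ is not $(\delta,\varepsilon)$-minimal. Hence (5.3) holds, with
$$\frac{\alpha\bar\rho d}2=\frac{\bar\rho^2b\delta}{2\lambda\bar\eta}\ge\frac{\bar\rho^2}{486}E_2.$$

*Step 4: the map for $E_1$.* Now put $d:=n$, $\mu:=L/4$, and $\alpha:=\bar\rho\mu\delta/\varepsilon\le\bar\rho$. We use the map associated with the single function
$$g_0(z):=\tfrac\mu2\|z\|^2-5\varepsilon\Gamma(z).$$
We have $g_0\ge-50\varepsilon^2/L\ge-\Delta$. On $\{g_0\le\eta\}$, we have $\mu\|z\|\le10\varepsilon+\sqrt{2\mu\eta}$. All gradients there have norm at most $15\varepsilon+G/\sqrt2\le G$. Thus Assumption 1.1 holds.

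Let $z$ be the output, and assume that the event of Step 1 occurs. If $\mu\|z\|\ge7\varepsilon$, a step of length $\delta$ towards the origin changes $g_0$ by at most
$$-7\varepsilon\delta+\mu\delta^2/2+5\varepsilon\delta\le-\varepsilon\delta.$$
If $\mu\|z\|<7\varepsilon$, then $\alpha\|z\|\le\delta/20$. Since $v\perp z$, Lemma 5.3(iii) shows that the step $\frac\delta2v$ changes $g_0$ by at most
$$\mu\delta^2/8-5\varepsilon\delta/4\le-\varepsilon\delta.$$
In both cases, $z$ is not $(\delta,\varepsilon)$-minimal. Hence (5.3) holds with $\alpha\bar\rho d/2=\bar\rho^2E_1/8$.

Since $\max\{E_1,E_2\}\ge E/2$, the theorem follows with $c=\bar\rho^2/972$. □

**Remark 5.1.** Suppose that (5.2) holds and that $\delta\le\varepsilon/(nL)$. Up to a factor $O(J\log J)$, the query complexity of (P) is then
$$\omega^{\Theta\left(\frac{G^2\delta}{\varepsilon(\eta+\varepsilon\delta)}\right)}$$
for both oracles. At $\eta=0$, the exponent has order $G^2/\varepsilon^2$. It is bounded precisely when $\eta+\varepsilon\delta$ is at least of order $G^2\delta/\varepsilon$.

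The case $\eta=0$ also covers every non-monotone rule that keeps its iterates in the initial level set, whatever its memory. The saving comes from permitting values slightly worse than $\mathscr F(z_0)$.

**Remark 5.2.** The maps in Theorem 5.2 have at most $\omega$ minimal elements at each point, but they consist of exponentially many functions. The map $z\mapsto\{(jW,-jW)^\top+g_j(z)e:0\le j\le N\}$ has at most $\omega$ elements in total and also satisfies Assumption 1.1. Thus, for the full class in Assumption 1.1, the same proof gives the lower bound even if each query returns all of $\mathscr F(z)$.

## 6. A Demonstration with Few Functions

For the value oracle and $\eta=0$, one hidden function is enough. A monotone method then cannot even leave a non-stationary initial point in a reasonable number of queries.

**Theorem 6.1.** *Let $B\ge5$ and $b\ge1$ be integers, and let $n=Bb+1$. There is a random map $\mathscr F=\{f^1,\dots,f^p\}:\mathbb R^n\rightrightarrows\mathbb R^2$, with $p\le2B3^b+1$ and quadratic components with identity Hessians, that has the following properties.*

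(i) *For $0\le\eta\le1$, Assumption 1.1 holds with $z_0=0$, $L=1$, $G=6$, $\Delta=2/B$, and $\omega=p$.*

(ii) *$s(0)\ge B^{-1/2}$.*

(iii) *An algorithm that makes at most $T$ queries to the value oracle outputs a point of $\mathscr L_0\setminus\{0\}$ with probability at most $(T+1)\exp(-Bb/512)$.*

*Proof.* Take $d,\lambda,h_j,h$ from Lemma 5.2, and let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. For $z=(t,x)$, put
$$g_0(z):=t-\max\{\tfrac12h(x),\,4\lambda\theta^\top x\}+\tfrac12\|z\|^2,\qquad g_j(z):=h_j^\top x-t+\tfrac12\|z\|^2\quad(j\in[N]).$$
Let $\mathscr F$ be the associated map, with $W$ independent of $\theta$ and large enough for $\eta=1$. It consists of $p=2N+1$ functions.

(i) Averaging as before gives $g(z)\ge\frac12\|z\|^2-2\lambda\|z\|\ge-2/B$. Hence $\|z\|\le3$ on $\{g\le1\}$. All linear parts have norm at most $3$, so Lemma 5.1 applies.

(ii) Each block of $\theta$ has norm $\lambda$, so $h(\theta)\le\lambda$. Let $u:=(\frac52\lambda,\theta)$, which has norm at most $3/2$. At the origin, the directional derivatives along $u$ of $g_1,\dots,g_N$ and of the quadratic containing $\theta$ are at most $-\frac32\lambda$. These functions form an element of the partition set at the origin. Therefore $s(0)\ge\lambda$.

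(iii) For fixed $x$, the inequality $4\lambda\theta^\top x>h(x)/2$ implies $\theta^\top x>\|x\|/16$. By Hoeffding's inequality, this has probability at most $\exp(-d/512)$.

Fix the random choices of the algorithm and run it on the map with $\theta$ replaced by $0$. Except with probability $(T+1)\exp(-d/512)$, the maximum in $g_0$ equals $h(x)/2$ at all these queries and at the output $z$. The actual run then has the same output. If $z\in\mathscr L_0$, Lemma 5.1(ii) gives
$$0\ge g_0(z)+\max_{j\ge1}g_j(z)=\tfrac12h(x)+\|z\|^2.$$
Since $h\ge0$, this forces $z=0$. □

If $B\le3^b$, then $p\le27^b$, so $\exp(Bb/512)\ge p^{B/1700}$. Thus, for these maps, a monotone method using the value oracle needs $p^{\Omega(1/\varepsilon^2)}$ queries to reach $s(z)<\varepsilon:=B^{-1/2}$. Here $p$ is the total number of functions.

**Example 6.1.** Take $b=1$. Then $h(x)=\|x\|_\infty$, $n=B+1$, and $p=4B+1$. Consider the task of finding a point with $s(z)<3/(2B)$, with probability at least $1/2$.

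By Theorem 6.1(ii), the origin is not such a point. By Theorem 6.1(iii), every monotone method that uses the value oracle needs at least
$$\tfrac12\exp\big((n-1)/512\big)-1$$
queries.

On the same maps, apply Corollary 5.1 with $\varepsilon=1/B$, $\eta=1/B^2$, and $\beta=1/2$. Algorithm 1 solves the task with $O(n^3\log^2n)$ queries, and all its iterates satisfy $\mathscr F(z_k)\preceq^l\mathscr F(0)+B^{-2}e$.

## 7. Conclusion

We proved that non-monotonicity can reduce the worst-case query complexity of black-box set optimization from exponential to polynomial. Under Assumption 1.1, Algorithm 1 finds a $(\delta,\varepsilon)$-minimal point within tolerance $\eta$ of the initial value with $e^{O(E)}$ queries, up to a polynomial factor. In the range (5.2), no algorithm improves the order of this exponent, even with full knowledge of the active functions. For the value oracle, the separation already appears with $O(n)$ strongly convex quadratics.

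These are worst-case results with unoptimized constants, and they do not compare the particular line searches tested in [1]. The lower bounds also do not cover algorithms that can inspect every function of a small smooth family, including the dominated ones.

Two questions remain open. The first is the exact dependence on $\eta$ when the total number of functions is polynomial in $n$. The second is the correct exponent when $n$ or $\omega$ lies below the range (5.2).
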